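\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Sharp Condition for Smooth Pasting under Weighted Discounting:
One-Dimensional Diffusions with Increasing Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies pure equilibrium stopping rules under weighted discounting.
The state is a one-dimensional diffusion with inaccessible boundaries, the
running cost is positive, $C^1$ and strictly increasing, and the stopping cost
is constant. Under integrability assumptions, and provided that there is a
break-even state, we show that there is at most one equilibrium, and that there
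is none unless an explicit inequality holds at that state. We then determine
exactly the running costs for which this inequality is also sufficient, for
every stopping cost and every weighted discount function. For these costs, a
smooth pasting threshold is an equilibrium if and only if it is not below the
break-even state. For every other cost there are a pseudo-exponential discount
function and a stopping cost that satisfy the inequality strictly and admit no
equilibrium. For a geometric Brownian motion with a positive concave cost, the
results remove the monotonicity hypothesis from the main theorem of Tan, Wei
and Zhou, and extend their nonexistence result beyond the linear cost.
\end{abstract}

\section{Introduction}

An agent whose rate of time preference is not constant will in general want to
revise a stopping plan that she once found optimal. Following \citet{strotz},
one describes a sophisticated agent of this kind by an equilibrium of a game
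among her successive selves. A convenient family of preferences for this
purpose is given by the weighted discount functions (WDFs) of \citet{ewz},
which are the mixtures $h(t)=\int e^{-rt}dF(r)$. In applications, equilibria
are usually computed from the smooth pasting (SP) principle, so it matters when
this computation can be trusted.

\citet{twz} discovered that it cannot always be trusted. They consider a
geometric Brownian motion, an increasing concave running cost $f$ and a
stopping cost $K$. Their main theorem says that the SP threshold is an
equilibrium if and only if two inequalities hold, provided that a certain
function of the discount rate, which involves the SP threshold itself, is
increasing. For $f(x)=x$ and zero drift, they also prove that there is no
equilibrium when the inequalities fail. This leaves three questions. Is the
monotonicity hypothesis needed? Do nonexistence and uniqueness hold for other
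costs and dynamics? Which property of the model allows a test at the threshold
to decide the matter? We answer them for one-dimensional diffusions with
inaccessible boundaries, a positive, strictly increasing $C^1$ cost $f$ and a
constant $K>0$. We impose integrability conditions, and we assume that there is
a break-even state $x_0$, at which $f(x_0)=K\int r\,dF(r)$.

Our first contribution needs no further assumption on the shape of $f$. Write
the SP equation as $Q(y)=0$. Theorem~\ref{thm:unique} shows that there is at
most one equilibrium, and that there is none if $Q(x_0)<0$.

Our second and main contribution concerns the converse. Let $s'$ and $m$ be the
scale and speed densities of the diffusion, $\varphi_r$ its increasing
fundamental solution at rate $r$, and $x_-$ the left end of the state space.
The decisive condition is that
\[
x\longmapsto\frac{f'(x)}{s'(x)\int_{x_-}^x\varphi_r(z)f(z)m(z)\,dz}
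\quad\text{is nonincreasing.}
\]
If it holds for $F$-almost every $r$, then $Q(x_0)\ge0$ is sufficient for an
equilibrium to exist (Theorem~\ref{thm:main}). If it fails for some $r$, then
there are a stopping cost and a two-rate WDF, with $r$ as its smaller rate, for
which $Q(x_0)>0$ and no equilibrium exists (Theorem~\ref{thm:sharp}). The
condition covers the positive concave costs of \citet{twz} without their
monotonicity hypothesis. That hypothesis is a real restriction: under
generalized hyperbolic discounting and zero drift, it fails for every sublinear
cost in their class with $f(0)=0$. The condition also covers all power costs
for a geometric Brownian motion with any drift, and all concave costs in our
class for the Cox--Ingersoll--Ross process. The proof of
Theorem~\ref{thm:main} reduces a general WDF to one with three rates, and
compares the three marginal costs by means of Wronskians.

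Several later papers are related to ours. \citet{bcl} give a verification
theorem for randomized threshold rules, and construct a mixed equilibrium for
the linear real option problem with two discount rates. We consider pure rules
only. \citet{bwz} characterize weak equilibria for one-dimensional diffusions
by variational inequalities and prove that smooth fit is necessary; see also
\citet{cl}. These results leave the comparison of the candidate value with the
stopping payoff to be checked throughout the continuation region, and that
comparison is what our main theorem settles. \citet{ww} obtain the inequality
of \citet{twz} in a capacity expansion model driven by a driftless geometric
Brownian motion. \citet{ly} derive pure equilibria from a penalization scheme,
under assumptions on the penalized solutions. \citet{wz} prove that pure weak
equilibria exist when a nonnegative terminal reward is maximized over a finite
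horizon under decreasing impatience. Here the terminal payment is a cost, and
existence can fail.

Section~\ref{sec:model} sets up the model and characterizes equilibria.
Section~\ref{sec:main} presents the main results and applies them to real
option problems. Section~\ref{sec:concl} concludes. The longer proofs are in
Appendix~\ref{app}.

\section{The Model}\label{sec:model}

\subsection{Time preferences}

\begin{definition}[\citealp{ewz}]
A weighted discount function is a function
$h(t)=\int_0^\infty e^{-rt}dF(r)$, where $F$ is a probability distribution,
called the weighting distribution.
\end{definition}

We take $F$ to be concentrated on $(0,\infty)$, so that $h(\infty)=0$, and we
write
\[
\rho=\int_0^\infty r\,dF(r)=-h'(0+).
\]
Two-point distributions give the pseudo-exponential discount functions, and
Gamma distributions give the generalized hyperbolic ones. Like \citet{twz}, we
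make use of Chebyshev's inequality: two nondecreasing functions of $r$ have
nonnegative covariance under $F$. In particular,
\begin{equation}\label{eq:bias}
-h'(t)\le\rho h(t),\qquad t>0.
\end{equation}

\subsection{Stopping rules and equilibria}

The state process solves
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t
\]
in an interval $I=(x_-,x_+)$, where $-\infty\le x_-<x_+\le\infty$. The
coefficients are locally Lipschitz on $I$, $\sigma>0$, and $X$ reaches neither
endpoint in finite time. For a constant $K>0$, the cost of a stopping time
$\tau$ is
\[
J(x;\tau)=\E_x\Big[\int_0^\tau h(t)f(X_t)\,dt+h(\tau)K\Big].
\]
Let $\tau_y=\inf\{t\ge0:X_t\ge y\}$. We use the following assumptions.
\begin{itemize}
\item[(A1)] $f:I\to(0,\infty)$ is $C^1$ and strictly increasing, and
$\E_x[\sup_{t\le1}f(X_t)]<\infty$ for all $x\in I$.
\item[(A2)] $\rho<\infty$, and $J(x;\tau_y)<\infty$ for all $x<y$ in $I$.
\item[(A3)] There is $x_0\in I$ with $f(x_0)=\rho K$.
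\end{itemize}
The second part of (A2) holds whenever $\int r^{-1}dF(r)<\infty$. The cost of
never stopping may be infinite. At the \emph{break-even state} $x_0$, the
running cost equals the rate at which a short delay reduces the present value
of $K$.

A stopping rule is a measurable map $u:I\to\{0,1\}$, and it induces the time
$\tau_u=\inf\{t\ge0:u(X_t)=1\}$. The diffusion immediately visits both sides of
its starting point. Hence $\tau_u$ is almost surely the entry time of the
closure $S$ of $\{u=1\}$ in $I$. We call $S$ the stopping region, and we
identify rules that have the same stopping region.

\begin{definition}[\citealp{twz}]\label{def:eq}
Given a rule $u$, put $\tau^{\epsilon,1}=0$ and
$\tau^{\epsilon,0}=\inf\{t\ge\epsilon:u(X_t)=1\}$. The rule is an equilibrium
if
\[
\limsup_{\epsilon\downarrow0}
\frac{J(x;\tau_u)-J(x;\tau^{\epsilon,a})}{\epsilon}\le0
\qquad\text{for all }x\in I,\ a\in\{0,1\}.
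\]
\end{definition}

\subsection{Equilibrium characterization}

We recall some classical facts about one-dimensional diffusions
\citep[Chapter II]{bs}. Let $s'(x)=\exp(-\int^x2b/\sigma^2)$ and
$m=2/(\sigma^2s')$. For each $r>0$ there is a positive, strictly increasing
solution $\varphi_r$ of $\frac12\sigma^2\varphi''+b\varphi'=r\varphi$ such that
\begin{equation}\label{eq:phi}
\E_x[e^{-r\tau_y}]=\frac{\varphi_r(x)}{\varphi_r(y)}\quad(x\le y),
\qquad
\frac{\varphi_r'(x)}{s'(x)}=r\int_{x_-}^x\varphi_r(z)m(z)\,dz.
\end{equation}
The second identity uses the inaccessibility of $x_-$. Define
\[
\Phi_r(x)=\int_{x_-}^x\varphi_r(z)f(z)m(z)\,dz,\qquad
\beta_r=\frac{\varphi_r'}{\varphi_r},\qquad
N_r=\frac{s'\Phi_r}{\varphi_r}.
\]
Since $f$ is positive and strictly increasing, \eqref{eq:phi} gives
\begin{equation}\label{eq:Nbound}
0<rN_r<f\beta_r.
\end{equation}
The Green function formula gives the cost of $\tau_y$ at the single rate $r$.
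For $x\le y$,
\begin{equation}\label{eq:w}
\begin{split}
w(x;r)&:=\E_x\Big[\int_0^{\tau_y}e^{-rt}f(X_t)\,dt+e^{-r\tau_y}K\Big]\\
&=\varphi_r(x)\Big(\frac K{\varphi_r(y)}
+\int_x^y\frac{N_r(z)}{\varphi_r(z)}\,dz\Big).
\end{split}
\end{equation}
It follows that
\begin{equation}\label{eq:wx}
w_x(x;r)=\beta_r(x)w(x;r)-N_r(x).
\end{equation}
Since $J(x;\tau_y)=\int w(x;r)\,dF(r)$, the SP equation is $Q(y)=0$, where
\begin{equation}\label{eq:Q}
Q(y)=\int_0^\infty q_r(y)\,dF(r),\qquad q_r(y)=K\beta_r(y)-N_r(y).
\end{equation}
Lemma~\ref{lem:basic} in the appendix shows that $Q$ is finite and continuous.

\begin{proposition}\label{prop:char}
Assume (A1)--(A3). Let a rule have stopping region $S$ and cost
$V(x)=J(x;\tau_u)$. It is an equilibrium if and only if both of the following
hold:
\begin{itemize}
\item[(i)] either $S=\emptyset$, or $S=[y,x_+)$ with $y\ge x_0$ and $Q(y)=0$;
\item[(ii)] $V\le K$ on $I$.
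\end{itemize}
\end{proposition}

The proof, in Appendix~\ref{app:char}, adapts the verification theorem and
Lemmas~2 and~3 of \citet{twz}.\footnote{Numbered results of that paper refer to
arXiv:1807.01785.} For the necessity of smooth fit, compare \citet{bwz}.

\section{Validity of SP and Existence of Equilibrium}\label{sec:main}

\subsection{Uniqueness and nonexistence}

We first show that $Q$ changes sign at most once to the right of the break-even
state. The proof is in Appendix~\ref{app:cross}.

\begin{proposition}\label{prop:cross}
Assume (A1)--(A3). There is a positive continuous function $E$ such that $EQ$
is strictly decreasing on $[x_0,x_+)$.
\end{proposition}

If $Q(x_0)\ge0$, let $x_*$ be the unique zero of $Q$ in $[x_0,x_+)$ when there
is one, and let $x_*=x_+$ otherwise. In the latter case $[x_*,x_+)$ is empty,
and the corresponding rule never stops.

\begin{theorem}\label{thm:unique}
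Assume (A1)--(A3). If $Q(x_0)<0$, there is no equilibrium stopping rule. If
$Q(x_0)\ge0$, the only possible equilibrium has stopping region $[x_*,x_+)$.
\end{theorem}

\begin{proof}
Let $S$ be the stopping region of an equilibrium. If $S\ne\emptyset$,
Propositions~\ref{prop:char} and~\ref{prop:cross} give $Q(x_0)\ge0$ and
$S=[x_*,x_+)$.

Suppose that $S=\emptyset$, and put
$L(x;r)=\E_x\int_0^\infty e^{-rt}f(X_t)\,dt$. Fix $y\in I$. Then
$\int L(y;r)\,dF(r)\le K$, so $L(y;r)$ is finite for $F$-almost every $r$. For
such $r$, the strong Markov property shows that $L(\cdot;r)$ is given on
$(x_-,y]$ by \eqref{eq:w}, with $L(y;r)$ in place of $K$. By the comparison
theorem for one-dimensional SDEs, $L(\cdot;r)$ is nondecreasing. Hence
\eqref{eq:wx} yields $N_r(y)\le\beta_r(y)L(y;r)$.

The functions $\beta_r(y)$ and $K-L(y;r)$ are nondecreasing in $r$ and
$F$-integrable; for the former, see Lemma~\ref{lem:basic}. Their product is
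integrable, because
$\beta_r(y)L(y;r)\le\beta_{r_0}(y)L(y;r)+\beta_r(y)L(y;r_0)$ for any $r_0$.
Chebyshev's inequality gives
\[
Q(y)\ge\int\beta_r(y)[K-L(y;r)]\,dF
\ge\int\beta_r(y)\,dF\int[K-L(y;r)]\,dF\ge0.
\]
As $y$ is arbitrary, Proposition~\ref{prop:cross} shows that $Q>0$ on
$[x_0,x_+)$. Thus $Q(x_0)>0$ and $x_*=x_+$.
\end{proof}

\subsection{A sharp condition on the running cost}

It remains to decide whether this candidate satisfies $V\le K$. For $r>0$,
consider the condition
\begin{equation}\tag{C$_r$}
\frac{f'}{s'\Phi_r}\ \text{ is nonincreasing on }I.
\end{equation}
It involves neither $K$ nor $F$. It becomes weaker as $r$ increases. Indeed,
$\Phi_r'/\Phi_r=s'mf/N_r$ is nondecreasing in $r$ by Lemma~\ref{lem:basic}(i),
so $\Phi_r/\Phi_R$ is nonincreasing in $x$ when $r<R$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and assume (C$_r$) for $F$-almost every $r$. Then an
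equilibrium stopping rule exists if and only if
\begin{equation}\label{eq:test}
K\int_0^\infty\beta_r(x_0)\,dF(r)\ge\int_0^\infty N_r(x_0)\,dF(r),
\end{equation}
that is, $Q(x_0)\ge0$. The equilibrium is then unique, with stopping region
$[x_*,x_+)$. In particular, a solution $y$ of the SP equation is an equilibrium
threshold if and only if $f(y)\ge\rho K$.
\end{theorem}

The next theorem shows that the hypothesis on $f$ cannot be weakened.

\begin{theorem}\label{thm:sharp}
Assume (A1), and suppose that (C$_r$) fails for some $r>0$. Then there is
$y\in I$ with the following property. For every sufficiently large $R$ there is
$\delta\in(0,1)$ such that the problem with
\[
h(t)=\delta e^{-rt}+(1-\delta)e^{-Rt},\qquad K=f(y)/R
\]
satisfies (A2), (A3), $Q(y)=0$, $f(y)>\rho K$ and $Q(x_0)>0$, and has no
equilibrium stopping rule.
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:sharp}. Together, the
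two theorems give an exact description of the costs for which
\eqref{eq:test} is a valid test.

\begin{corollary}\label{cor:exact}
Fix $X$ and $f$ satisfying (A1), and let $\lambda>0$. The following are
equivalent.
\begin{itemize}
\item[(i)] For every pair $(F,K)$ satisfying (A2) and (A3), with $F$
concentrated on $[\lambda,\infty)$, an equilibrium exists if and only if
\eqref{eq:test} holds.
\item[(ii)] Condition (C$_\lambda$) holds.
\end{itemize}
Statement (i) holds with $(0,\infty)$ in place of $[\lambda,\infty)$ if and
only if (C$_r$) holds for all $r>0$.
\end{corollary}

The condition is necessary for the test to be valid for all $(F,K)$. It need
not hold for a particular pair to admit an equilibrium, as exponential
discounting shows.

\subsection{Real option problems}

A simple sufficient condition for (C$_r$) is that $f'/\varphi_r'$ be
nonincreasing. To see this, use \eqref{eq:phi} to write
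\[
\frac{f'(x)}{s'(x)\Phi_r(x)}=\frac{rf'(x)}{\varphi_r'(x)}\cdot
\frac{\int_{x_-}^x\varphi_rm\,dz}{\int_{x_-}^x\varphi_rfm\,dz}.
\]
The last factor decreases because $f$ increases. Thus \emph{(C$_r$) holds
whenever $f$ is concave and $\varphi_r$ is convex}.

For example, take the Cox--Ingersoll--Ross process
$dX_t=a(\mu-X_t)\,dt+\sigma\sqrt{X_t}\,dW_t$, with $a>0$ and
$2a\mu\ge\sigma^2$. Then
$\varphi_r(x)={}_1F_1(r/a;2a\mu/\sigma^2;2ax/\sigma^2)$ is a power series with
positive coefficients, hence convex. Under (A1)--(A3), Theorem~\ref{thm:main}
therefore applies to every concave cost and every WDF.

Now let $dX_t=bX_t\,dt+\sigma X_t\,dW_t$ on $(0,\infty)$. Let $\alpha(r)$ be the
positive root of $\frac12\sigma^2\alpha(\alpha-1)+b\alpha=r$, and put
\[
\gamma(r)=\alpha(r)-1+\frac{2b}{\sigma^2}=\frac{2r}{\sigma^2\alpha(r)},
\qquad M_r(x)=\int_0^1v^{\gamma(r)-1}f(vx)\,dv.
\]
Then $\varphi_r(x)=x^{\alpha(r)}$, and
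\begin{equation}\label{eq:gbm}
s'(x)\Phi_r(x)=\frac2{\sigma^2}x^{\alpha(r)-1}M_r(x),\qquad
yQ(y)=\int\Big[K\alpha(r)-\frac2{\sigma^2}M_r(y)\Big]dF(r).
\end{equation}

\begin{corollary}\label{cor:gbm}
Let $X$ be a geometric Brownian motion and assume (A1)--(A3). Suppose that
either
\begin{itemize}
\item[(a)] $f$ is concave and $r\ge b$ for $F$-almost every $r$, or
\item[(b)] the elasticity $xf'(x)/f(x)$ is nonincreasing.
\end{itemize}
Then the conclusions of Theorem~\ref{thm:main} hold. In particular, for
$f(x)=x^p$ with any $p>0$ and any drift $b$, an equilibrium exists if and only
if
\begin{equation}\label{eq:power}
\int_0^\infty\alpha(r)\,dF(r)\ge
\frac{2\rho}{\sigma^2}\int_0^\infty\frac{dF(r)}{\gamma(r)+p}.
\end{equation}
\end{corollary}

\begin{proof}
In case (a) we have $\alpha(r)\ge1$, so $\varphi_r$ is convex. In case (b), the
ratio $f(vx)/f(x)$ is nondecreasing in $x$ for each $v\in(0,1)$. Hence
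\[
\frac{f'(x)}{x^{\alpha(r)-1}M_r(x)}
=x^{-\alpha(r)}\cdot\frac{xf'(x)}{f(x)}\cdot\frac{f(x)}{M_r(x)}
\]
is a product of nonnegative nonincreasing functions. For $f(x)=x^p$ we have
$M_r(x_0)=\rho K/(\gamma(r)+p)$, which gives \eqref{eq:power}.
\end{proof}

For $b=0$ and $p=1$, inequality \eqref{eq:power} is the condition in
Propositions~3 and~4 of \citet{twz}. For power costs, $M_r(x)\le x^p/p$, so
(A1)--(A3) reduce to $\rho<\infty$. In particular $h(t)=1/(1+t)$ is allowed,
although $\int r^{-1}dF(r)=\infty$ in that case.

We now compare case (a) with Theorem~3 of \citet{twz}. Their standing
assumptions, with $f\ge0$ as in their Appendix~A.2, imply (A1)--(A3) and (a).
The function $yQ(y)$ is strictly decreasing by \eqref{eq:gbm}, and their SP
threshold $\hat x$ is its unique zero. So \eqref{eq:test} is equivalent to their
first inequality, $f(\hat x)\ge\rho K$. Their second inequality says that
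$V_{xx}(\hat x-)\le0$. This is the same condition, because the differential
equations for $w$ and the identity $V_x(\hat x-)=0$ give
$\frac12\sigma^2\hat x^2V_{xx}(\hat x-)=\rho K-f(\hat x)$. Hence, with no
further hypothesis, $[\hat x,\infty)$ is the unique equilibrium if
$f(\hat x)\ge\rho K$, and there is no equilibrium otherwise.

Their theorem also assumes that $\alpha(r)[\alpha(r)-1][K-L(\hat x;r)]$ is
increasing on the support of $F$, where $L$ is as in the proof of
Theorem~\ref{thm:unique}. Let $b=0$, let $F$ be a Gamma distribution, and
suppose that $f(0)=0$ and $f(x)/x\to0$ as $x\to\infty$. An example is
$f(x)=\sqrt{1+x}-1$. Since $X_t\to0$ almost surely and $\E_xX_t=x$, we have
$\E_xf(X_t)\to0$. The function in question equals
$2r[K-L(\hat x;r)]/\sigma^2$, and so tends to $0$ as $r\downarrow0$. If it were
increasing, then $L(\hat x;r)\le K$ for all $r$, and
\[
0=\hat xQ(\hat x)
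=\int\big\{\alpha(r)[K-L(\hat x;r)]+\hat xL_x(\hat x;r)\big\}\,dF(r)>0,
\]
a contradiction. Their hypothesis therefore excludes all of these problems,
while Corollary~\ref{cor:gbm} covers them.

Finally, Theorem~\ref{thm:sharp} applies to very simple costs. For
$f(x)=1+x^p$, the function in (C$_r$) is a positive multiple of
\[
\frac{x^{p-\alpha(r)}}{1/\gamma(r)+x^p/(\gamma(r)+p)}.
\]
So (C$_r$) holds if and only if $p\le\alpha(r)$. The affine cost $1+x$ shows
that the restriction $r\ge b$ in case (a) cannot be dropped. With zero drift,
the test \eqref{eq:test} is always valid for the cost $x^2$, but it can fail
for the cost $1+x^2$ once a rate below $\sigma^2$ is allowed.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3) there is at most one pure equilibrium, and an SP threshold can
fail to be one for two reasons. It may lie below the break-even state, which is
the failure found by \citet{twz}. It may also lie at or above that state, while
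the cost of waiting for it exceeds $K$ somewhere. Condition (C$_\lambda$) is
exactly what excludes the second failure for all stopping costs and all WDFs
with rates at least $\lambda$. When it holds, one inequality at the break-even
state decides whether an equilibrium exists.

\appendix
\section{Appendix: Proofs}\label{app}

Replacing $X$ by $s(X)$ preserves our assumptions, condition (C$_r$) and the
equilibria. It divides $f'$, $\beta_r$, $N_r$ and $Q$ by the positive function
$s'$. We therefore assume throughout the appendix that $b=0$ and $s'=1$. Then
$m=2/\sigma^2$, each $\varphi_r$ is convex, and
\begin{equation}\label{eq:ode}
\beta_r'=rm-\beta_r^2,\qquad N_r'=mf-\beta_rN_r,\qquad w_{xx}=m(rw-f).
\end{equation}

\begin{lemma}\label{lem:basic}
Assume (A1).
\begin{itemize}
\item[(i)] As functions of $r$, $\beta_r(x)$ is nondecreasing and concave, and
$N_r(x)$ is nonincreasing and convex. Hence $q_r(x)$ is nondecreasing and
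concave in $r$.
\item[(ii)] Assume also (A2). Then $\sup_B(\beta_r+N_r)$ is $F$-integrable for
every compact $B\subset I$, and $Q$ is continuous. The function
$V=J(\cdot;\tau_y)$ is $C^2$ on $(x_-,y]$, and its first two derivatives may be
taken under the integral with respect to $F$. In particular $V'(y-)=Q(y)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:phi},
\[
\beta_r(x)=\lim_{z\uparrow x}\frac{\E_z[1-e^{-r\tau_x}]}{x-z},\qquad
N_r(x)=\int_{x_-}^x\E_z[e^{-r\tau_x}]f(z)m(z)\,dz.
\]
This proves (i). It also gives $\beta_r\le\max(1,r)\beta_1$, and $N_r\le N_1$
for $r\ge1$.

Let $B=[a,x]$, $y>x$ and $r<1$. By \eqref{eq:w},
$w(x;r)\ge(y-x)\varphi_r(x)\Phi_r(x)/\varphi_r(y)^2$. The ratio
$\varphi_r(y)/\varphi_r(a)$ is nondecreasing in $r$, so
\[
\sup_BN_r\le\frac{\Phi_r(x)}{\varphi_r(a)}
\le\frac{w(x;r)}{y-x}\Big(\frac{\varphi_1(y)}{\varphi_1(a)}\Big)^2.
\]
The right side is $F$-integrable by (A2).

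Finally, $0\le rw\le rK+f(y)$, $w(y;r)=K$ and $w_x(y;r)=q_r(y)$. By
\eqref{eq:ode}, the functions $w$, $w_x$ and $w_{xx}$ are then bounded on each
compact subset of $(x_-,y]$ by an $F$-integrable function of $r$. The remaining
claims follow by dominated convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:char}}\label{app:char}

In this proof $w(\cdot;r)$ denotes the cost of the given rule at rate $r$, so
that $V=\int w\,dF$. By the Markov property,
\begin{equation}\label{eq:dev}
J(x;\tau^{\epsilon,0})=\E_x\Big[\int_0^\epsilon h(t)f(X_t)\,dt
+\int e^{-r\epsilon}w(X_\epsilon;r)\,dF(r)\Big].
\end{equation}
The requirement for $a=1$ in Definition~\ref{def:eq} is exactly (ii).

\emph{Necessity.} Let the rule be an equilibrium, and let $x\in S$. If $T_x$ is
the hitting time of $x$, then $w(z;r)\ge K\E_z[e^{-rT_x}]\to K$ as $z\to x$.
Fatou's lemma gives
\[
\liminf_{\epsilon\downarrow0}\frac1\epsilon\,
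\E_x\int(1-e^{-r\epsilon})w(X_\epsilon;r)\,dF(r)\ge\rho K.
\]
By (A1), the first term in \eqref{eq:dev} is $\epsilon f(x)+o(\epsilon)$. Since
$V(x)=K$ and $V\le K$, the requirement for $a=0$ yields
\begin{equation}\label{eq:nec}
0\le\limsup_{\epsilon\downarrow0}\frac{\E_x[K-V(X_\epsilon)]}{\epsilon}
\le f(x)-\rho K.
\end{equation}
Thus $S\subset[x_0,x_+)$.

Suppose that $S\ne\emptyset$, and let $y=\min S$. If $x>y$ and $x\notin S$,
then $\tau_u>0$ and $X_t>y\ge x_0$ for $t<\tau_u$. By \eqref{eq:bias},
\begin{align*}
V(x)-K&=\E_x\int_0^{\tau_u}[h(t)f(X_t)+Kh'(t)]\,dt\\
&\ge\E_x\int_0^{\tau_u}h(t)[f(X_t)-\rho K]\,dt>0,
\end{align*}
contrary to (ii). So $S=[y,x_+)$, and (ii) gives $Q(y)=V'(y-)\ge0$.

If $Q(y)>0$, then $K-V(z)\ge c(y-z)$ in a left neighbourhood of $y$, for some
$c>0$. When $X_0=y$, the variable $(X_\epsilon-y)/\sqrt\epsilon$ converges in
law to a nondegenerate centred normal variable. Hence
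$\E_y[K-V(X_\epsilon)]\ge c'\sqrt\epsilon$ for some $c'>0$ and all small
$\epsilon$. This contradicts \eqref{eq:nec}, so $Q(y)=0$.

\emph{Sufficiency.} If $S=\emptyset$, then $\tau^{\epsilon,0}=\tau_u$ and there
is nothing more to check. Let $S=[y,x_+)$ with $y\ge x_0$ and $Q(y)=0$. By
Lemma~\ref{lem:basic}, $V$ is $C^1$ on $I$ with a locally Lipschitz derivative.
The function $Z=\int rw\,dF$ is continuous. We have $V''/m=Z-f$ below $y$, and
$V''/m=0\ge\rho K-f=Z-f$ above $y$.

Fix $x$, and let $\eta$ be the exit time from a compact neighbourhood of $x$.
Then $\mathbb P_x(\eta\le\epsilon)=o(\epsilon)$. The integrand in
\eqref{eq:dev} is nonnegative and $e^{-r\epsilon}\ge1-r\epsilon$, so
\begin{align*}
J(x;\tau^{\epsilon,0})
&\ge\E_x\Big[\mathbf 1_{\{\eta>\epsilon\}}\Big(\int_0^\epsilon h(t)f(X_t)\,dt
+V(X_\epsilon)-\epsilon Z(X_\epsilon)\Big)\Big]\\
&=\E_x[V(X_{\epsilon\wedge\eta})]+\epsilon[f(x)-Z(x)]+o(\epsilon).
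\end{align*}
It\^o's formula gives
$\E_x[V(X_{\epsilon\wedge\eta})]\ge V(x)+\epsilon[Z(x)-f(x)]+o(\epsilon)$.
Hence $J(x;\tau^{\epsilon,0})\ge V(x)+o(\epsilon)$. \qed

\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

By \eqref{eq:ode}, $q_r'=m(rK-f)-\beta_rq_r$. Integrate the first two equations
in \eqref{eq:ode} over a compact interval $B$. Together with
Lemma~\ref{lem:basic}(ii), this shows that $\int_B\beta_r^2\,dx$ and
$\int_B\beta_rN_r\,dx$ are $F$-integrable. By Fubini's theorem, $Q$ is locally
absolutely continuous, and almost everywhere
\[
Q'=m(\rho K-f)-\int\beta_rq_r\,dF(r)\le m(\rho K-f)-\bar\beta Q,
\qquad\bar\beta:=\int\beta_r\,dF(r).
\]
The inequality is Chebyshev's, which applies by Lemma~\ref{lem:basic}(i). With
$E(x)=\exp\int_{x_0}^x\bar\beta$, we obtain $(EQ)'\le Em(\rho K-f)<0$ almost
everywhere on $(x_0,x_+)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

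The proof rests on three lemmas, which concern one, two and three discount
rates. Fix $y\in I$, let $w$ be given by \eqref{eq:w}, and set
\[
p_r=w_x(\cdot;r),\qquad d_r=rw(\cdot;r)-f\qquad\text{on }(x_-,y].
\]
These functions are $C^1$, and
\begin{equation}\label{eq:sys}
p_r'=md_r,\qquad d_r'=rp_r-f',\qquad p_r(y)=q_r(y),\qquad d_r(y)=rK-f(y).
\end{equation}

\begin{lemma}\label{lem:one}
\begin{itemize}
\item[(i)] If $p_r(x)\le0$, then $d_r(x)<0$. If $p_r(x)\ge0$, then $p_r>0$ on
$(x_-,x)$.
\item[(ii)] Suppose that $p_r(y)<0$. Then $\{p_r<0\}=(z_r,y]$ for some
$z_r\in[x_-,y)$. On this interval $\Theta=-p_r$ is increasing, and
$\int_{z_r}^ym\Theta^{-2}dx=\infty$. If (C$_r$) holds, then $f'/\Theta$ is
nonincreasing there.
\end{itemize}
\end{lemma}

\begin{proof}
If $p_r(x)\le0$, then \eqref{eq:wx} and \eqref{eq:Nbound} give
$rw\le rN_r/\beta_r<f$ at $x$. So $d_r<0$ and $p_r'<0$ wherever $p_r\le0$.
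Consequently $p_r$ is negative to the right of any point at which it is
nonpositive. This proves (i), the form of $\{p_r<0\}$, and the monotonicity of
$\Theta$.

We have $\Theta'=m(f-rw)\le f(y)m$. If $\Theta(z_r+)=0$, it follows that
$\int m\Theta^{-2}\ge f(y)^{-1}\int\Theta'\Theta^{-2}=\infty$. If
$\Theta(z_r+)>0$, then $z_r=x_-$. The bound
$\Theta(x)\le N_r(x)\le f(y)\int_{x_-}^xm$ then forces $\int_{x_-}^ym=\infty$.
As $\Theta\le\Theta(y)$, the integral diverges in this case too.

Finally, since $w\ge0$, \eqref{eq:Nbound} gives
\[
\frac{\Theta'}{\Theta}=m\,\frac{f-rw}{N_r-\beta_rw}
\ge\frac{mf}{N_r}=\frac{\Phi_r'}{\Phi_r}.
\]
Under (C$_r$), the function $f'/\Theta=(f'/\Phi_r)(\Phi_r/\Theta)$ is therefore
a product of nonnegative nonincreasing functions.
\end{proof}

Let $r\le R$ with $p_r(y)<0$. On $(z_r,y]$ we associate with the pair $(r,R)$
the functions $\Theta=-p_r$, $e=f'/\Theta$ and
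\[
\omega=1+\frac{p_R}{\Theta},\qquad k=\Theta d_R+p_Rd_r,\qquad
H=(R-r)(\omega-1)-e\omega.
\]
Direct differentiation using \eqref{eq:sys} gives
\begin{equation}\label{eq:wronsk}
\omega'=\frac{mk}{\Theta^2},\qquad
k'=(R-r)\Theta p_R-f'(\Theta+p_R)=\Theta^2H.
\end{equation}

\begin{lemma}\label{lem:two}
Assume (C$_r$). If $p_R(v)\ge0$ and $k(v)\le0$ at some $v\in(z_r,y]$, then
$k\le0$ on $(z_r,v]$.
\end{lemma}

\begin{proof}
Since $p_r(v)<0\le p_R(v)$, we have $R>r$. By Lemma~\ref{lem:one}(i),
$\omega\ge1$ on $(z_r,v]$. Suppose that $(a,c)$ is a component of
$\{k>0\}\cap(z_r,v)$. Then $k(c)=0$ and $k'(c)\le0$, so $H(c)\le0$.

On $(a,c]$ the function $\omega$ is strictly increasing, and $e$ is
nonincreasing. Hence $H/\omega=(R-r)(1-1/\omega)-e$ is strictly increasing
there. Thus $H<0$ and $k$ is decreasing on $(a,c)$. It follows that $k$ is
bounded below by a positive constant near $a$, which forces $a=z_r$. Now
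\eqref{eq:wronsk} and Lemma~\ref{lem:one}(ii) give $\omega(z_r+)=-\infty$. This
contradicts $\omega\ge1$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $r_1\le r_2\le r_3$, assume (C$_{r_i}$) for each $i$, and let
$c_1,c_2,c_3>0$. Put $P=\sum_ic_ip_{r_i}$ and $D=\sum_ic_id_{r_i}$. If
$P(y)\ge0\ge D(y)$, then $P\ge0$ on $(x_-,y]$.
\end{lemma}

\begin{proof}
Write $p_i,d_i,z_i$ for $p_{r_i},d_{r_i},z_{r_i}$. By Lemma~\ref{lem:basic}(i),
$p_1(y)\le p_2(y)\le p_3(y)$. If $p_1(y)\ge0$, the claim follows from
Lemma~\ref{lem:one}(i). So assume that $p_1(y)<0$. Then $P(y)\ge0$ forces
$p_3(y)>0$, and hence $p_3>0$ on $(x_-,y]$.

Let $\Theta=-p_1$ and $e=f'/\Theta$. For $j=2,3$, let $\omega_j,k_j,H_j$ be the
functions associated with $(r_1,r_j)$. On $(z_1,y]$ we have
\begin{equation}\label{eq:P}
c_2k_2+c_3k_3=\Theta D+Pd_1,\qquad
\Big(\frac P\Theta\Big)'=\frac{m(c_2k_2+c_3k_3)}{\Theta^2}.
\end{equation}
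Put $\theta_i=d_i/p_i$ wherever $p_i\ne0$. Then
$k_j=\Theta p_j(\theta_j-\theta_1)$ and
$(p_i/p_3)'=m(p_i/p_3)(\theta_i-\theta_3)$. Lemma~\ref{lem:two}, applied to the
pair $(r_i,r_3)$ with $i=1,2$, has the following consequence.
\begin{itemize}
\item[($*$)] If $p_i(v)<0$ and $\theta_3(v)\le\theta_i(v)$, then
$\theta_3\le\theta_i$ on $(z_i,v]$, and $p_i(x)/p_3(x)\ge p_i(v)/p_3(v)$ for
all $x\le v$.
\end{itemize}
For $x\le z_i$, the last inequality holds simply because $p_i(x)\ge0$.

\emph{Step 1: the values at $y$.} Since $d_1(y)<0$, \eqref{eq:P} gives
\begin{equation}\label{eq:aty}
c_2k_2(y)+c_3k_3(y)\le0.
\end{equation}
The number $k_j(y)$ is the value at $r=r_j$ of
\[
r\longmapsto\Theta(y)[rK-f(y)]+d_1(y)q_r(y).
\]
This function is convex by Lemma~\ref{lem:basic}(i), and it vanishes at $r_1$.
So $k_2(y)>0$ would imply $k_3(y)>0$, contrary to \eqref{eq:aty}. Hence
$k_2(y)\le0$.

If $k_3(y)\le0$, set $\xi=y$. Otherwise, let $(\xi,y]$ be the largest
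subinterval of $(z_1,y]$ ending at $y$ on which $k_3>0$. If $z_1>x_-$, then
$k_3(z_1+)=p_3(z_1)d_1(z_1)<0$. Thus either $\xi>z_1$ and $k_3(\xi)\le0$, or
$\xi=z_1=x_-$.

\emph{Step 2: $k_2\le0$ on $(\xi,y]$.} If $p_2(y)\ge0$, this follows from
Lemma~\ref{lem:two}. Suppose that $p_2(y)<0$. Then $\theta_2(y)>0$, and
$k_2(y)\le0$ means that $\theta_1(y)\le\theta_2(y)$. At $y$ we have
\[
0\ge D-\theta_2P=c_1p_1(\theta_1-\theta_2)+c_3p_3(\theta_3-\theta_2).
\]
The first term on the right is nonnegative, so $\theta_3(y)\le\theta_2(y)$. By
($*$),
\begin{equation}\label{eq:order}
\theta_3\le\theta_2\quad\text{on }(z_2,y].
\end{equation}
On $(\max\{\xi,z_2\},y]$ we thus have $\theta_1<\theta_3\le\theta_2$, and so
$k_2<0$. If $z_2>\xi$, then $p_2(z_2)=0$ and $k_2(z_2)\le0$, and
Lemma~\ref{lem:two} gives $k_2\le0$ on $(z_1,z_2]$ as well.

\emph{Step 3: if $\xi<y$, then}
\begin{equation}\label{eq:div}
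\int_\xi^y\frac{\Theta^2}{k_3^2}\,dx=\infty.
\end{equation}
If $\xi>z_1$, this holds because $k_3$ is $C^1$, $k_3(\xi)=0$ and
$\Theta(\xi)>0$. Suppose that $\xi=z_1=x_-$. Since $p_3d_1<0$,
\[
0<k_3/\Theta<d_3\le r_3K+f(y)\quad\text{on }(x_-,y].
\]
This proves \eqref{eq:div} when $x_-=-\infty$.

If $x_-$ is finite, its inaccessibility implies $\int_{x_-}^ym=\infty$, by
Feller's test. Since $p_3>0$ and $p_3'=md_3$, it follows that
$\liminf_{x\downarrow x_-}d_3(x)=0$. Moreover $p_3$ is increasing, because
$d_3>0$, so $d_3'\le r_3p_3(y)$. Therefore $d_3(x)\le r_3p_3(y)(x-x_-)$, and
\eqref{eq:div} follows.

\emph{Step 4: $P\ge0$ on $(\xi,y]$.} We may assume that $\xi<y$. On this
interval $k_2\le0<k_3$ and $\omega_3>1$. Also $\omega_2$ is nonincreasing, so
\[
\omega_2\ge\omega_2(y)=\frac{p_2(y)-p_1(y)}{\Theta(y)}\ge0.
\]
Define
\[
\Gamma=k_2H_3-k_3H_2.
\]
Since $e$ is continuous and nonincreasing, $\Gamma$ is continuous and locally
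of bounded variation. In the sense of measures,
$dH_j=(r_j-r_1-e)\omega_j'\,dx-\omega_j\,de$. The terms of $d\Gamma$ that
involve $k_2'$ and $k_3'$ cancel by \eqref{eq:wronsk}. This leaves
\[
d\Gamma=(r_3-r_2)\frac{mk_2k_3}{\Theta^2}\,dx
+(k_3\omega_2-k_2\omega_3)\,de\le0.
\]
Furthermore,
\[
\Big(\frac{k_2}{k_3}\Big)'=-\frac{\Theta^2}{k_3^2}\,\Gamma.
\]
Suppose that $\Gamma(x_1)>0$ for some $x_1\in(\xi,y]$. Then
$\Gamma\ge\Gamma(x_1)$ on $(\xi,x_1]$, and \eqref{eq:div} gives
$k_2/k_3\to+\infty$ as $x\downarrow\xi$. This is impossible, since
$k_2/k_3\le0$. Hence $\Gamma\le0$, and $k_2/k_3$ is nondecreasing. Together
with \eqref{eq:aty}, this gives $c_2k_2+c_3k_3\le0$ on $(\xi,y]$. By
\eqref{eq:P}, $P/\Theta\ge P(y)/\Theta(y)\ge0$ there.

\emph{Step 5: $P\ge0$ on $(x_-,\xi]$.} We may assume that $\xi>z_1$. We know
that $P(\xi)\ge0$, $k_2(\xi)\le0$ and $k_3(\xi)\le0$.

Suppose first that $p_2(\xi)\ge0$. Lemma~\ref{lem:two} gives $k_2\le0$ and
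$k_3\le0$ on $(z_1,\xi]$, so $P\ge0$ there by \eqref{eq:P}. On $(x_-,z_1]$ all
three $p_i$ are nonnegative.

Suppose next that $p_2(\xi)<0$. Then $p_2(y)<0$, and \eqref{eq:order} gives
$\theta_3(\xi)\le\theta_2(\xi)$. Also $\theta_3(\xi)\le\theta_1(\xi)$, because
$k_3(\xi)\le0$. Applying ($*$) for $i=1$ and $i=2$, we obtain
$P(x)/p_3(x)\ge P(\xi)/p_3(\xi)\ge0$ for all $x\le\xi$.
\end{proof}

We can now prove the theorem. We claim that
\begin{equation}\label{eq:key}
y\ge x_0\ \text{ and }\ Q(y)\ge0\quad\Longrightarrow\quad
J(\cdot;\tau_y)\le K.
\end{equation}
Let $V=J(\cdot;\tau_y)$ and fix $x<y$. By Lemma~\ref{lem:basic}(ii),
\[
\int\big(p_r(y),\,d_r(y),\,p_r(x)\big)\,dF(r)
=\big(Q(y),\,\rho K-f(y),\,V'(x)\big).
\]
The mean of an integrable $\mathbb R^3$-valued map lies in the convex hull of
the values that it takes on any set of full measure. By Carath\'eodory's
theorem for cones, the vector on the right is therefore either zero, or a
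positive combination of at most three vectors $(p_r(y),d_r(y),p_r(x))$ whose
rates satisfy (C$_r$). By repeating a rate if necessary, we may take exactly
three. Lemma~\ref{lem:three} then gives $V'(x)\ge0$. Since $V(y)=K$, this
proves \eqref{eq:key}.

Suppose that $Q(x_0)\ge0$. If $x_*<x_+$, then \eqref{eq:key} and
Proposition~\ref{prop:char} show that $[x_*,x_+)$ is an equilibrium. If
$x_*=x_+$, then $Q>0$ on $[x_0,x_+)$, so \eqref{eq:key} gives
$\E_x\int_0^{\tau_y}h(t)f(X_t)\,dt\le K$ for all $y\ge x_0$. As
$y\uparrow x_+$ we have $\tau_y\uparrow\infty$, and hence $J(x;\infty)\le K$.
By Proposition~\ref{prop:char}, never stopping is an equilibrium.

Uniqueness and the necessity of \eqref{eq:test} are contained in
Theorem~\ref{thm:unique}. Finally, let $Q(y)=0$. If $f(y)\ge\rho K$, then
Proposition~\ref{prop:cross} gives $Q(x_0)\ge0$ and $y=x_*$, so $y$ is an
equilibrium threshold. If $f(y)<\rho K$, it is not, by
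Proposition~\ref{prop:char}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We send one discount rate to infinity, in the spirit of the instantaneous
gratification limit of \citet{hl}. Put
$G(x,y)=\E_x\int_0^{\tau_y}e^{-rt}f(X_t)\,dt$.

\emph{Step 1: there are $x<y$ in $I$ such that}
\begin{equation}\label{eq:viol}
f(x)+\frac{f'(y)}{N_r(y)}\,G(x,y)>f(y).
\end{equation}
Suppose not, and let $\Psi$ be a primitive of $\Phi_r$. At $x=y$ we have $G=0$,
$G_x=-N_r$ and $G_{xx}=-mf$. Also $\Phi_r'/\Phi_r=mf/N_r$. Taylor's formula
gives, as $x\uparrow y$,
\begin{align*}
\frac{G(x,y)}{N_r(y)}
&=(y-x)-\frac{m(y)f(y)}{2N_r(y)}(y-x)^2+o((y-x)^2)\\
&=\frac{\Psi(y)-\Psi(x)}{\Phi_r(y)}+o((y-x)^2).
\end{align*}
So the $C^1$ function $g=f\circ\Psi^{-1}$ satisfies, at every $t\in\Psi(I)$,
\[
g(v)\le g(t)+g'(t)(v-t)+o((t-v)^2)\qquad\text{as }v\uparrow t.
\]
For any $\epsilon>0$ and any affine function $l$, the function
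$g(t)-\epsilon t^2-l(t)$ therefore has no local minimum. Hence
$g(t)-\epsilon t^2$ lies above its chords, and so is concave. Letting
$\epsilon\downarrow0$, we see that $g$ is concave. But $g'\circ\Psi=f'/\Phi_r$,
so (C$_r$) holds, a contradiction.

Fix $x<y$ satisfying \eqref{eq:viol}. For $R>r$, let $K=f(y)/R$.

\emph{Step 2: $q_R(y)>0$, and $Rq_R(y)\to f'(y)$ as $R\to\infty$.} By
\eqref{eq:phi} and Fubini's theorem,
\[
Rq_R(y)=\frac R{\varphi_R(y)}\int_{x_-}^y[f(y)-f(z)]\varphi_R(z)m(z)\,dz
=\int_{x_-}^yf'(z)\frac{\varphi_R'(z)}{\varphi_R(y)}\,dz>0.
\]
For $a<y$ we have $\varphi_R(a)/\varphi_R(y)=\E_a[e^{-R\tau_y}]\to0$. So the
mass of $\varphi_R'(z)\,dz/\varphi_R(y)$ on $[a,y]$ tends to one. For $a<c<y$,
the convexity of $\varphi_R$ bounds the integral over $(x_-,a)$ by
\[
f(a)\frac{\varphi_R'(a)}{\varphi_R(y)}
\le\frac{f(a)}{c-a}\,\frac{\varphi_R(c)}{\varphi_R(y)}\longrightarrow0.
\]
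The limit now follows from the continuity of $f'$ at $y$.

\emph{Step 3: the discount function.} Since $K\to0$, we have
$q_r(y)\to-N_r(y)<0$. For large $R$, put
\[
\delta=\frac{q_R(y)}{q_R(y)-q_r(y)}\in(0,1).
\]
Then $Q(y)=\delta q_r(y)+(1-\delta)q_R(y)=0$ and $R\delta\to f'(y)/N_r(y)$.
Assumption (A2) holds because $F$ has finite support in $(0,\infty)$. The
number $\rho K=f(y)[1-\delta(1-r/R)]$ is smaller than $f(y)$ and tends to
$f(y)$. So (A3) holds for large $R$, with $x_0<y$.
Proposition~\ref{prop:cross} gives $Q(x_0)>0$ and $x_*=y$.

As $R\to\infty$, we have $w(x;r)\to G(x,y)$, and by bounded convergence
\[
Rw(x;R)=\E_x\Big[\int_0^{\tau_y}Re^{-Rt}f(X_t)\,dt+f(y)e^{-R\tau_y}\Big]
\longrightarrow f(x).
\]
Therefore $RJ(x;\tau_y)=R\delta\,w(x;r)+(1-\delta)Rw(x;R)$ converges to the
left side of \eqref{eq:viol}, while $RK=f(y)$. Thus $J(x;\tau_y)>K$ for all
large $R$, and $[y,x_+)$ is not an equilibrium. By Theorem~\ref{thm:unique}, no
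other rule is an equilibrium either. \qed

\end{document}
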